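# A Short Convergence Proof for Adaptive Generalized Eigen-Decomposition Under a Recurrence Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the convergence theorem of Chatterjee and Roychowdhury for adaptive generalized eigen-decomposition. The theorem concerns a positive definite pencil with simple leading eigenvalues, bounded samples, and standard decreasing gains. It says that iterates which return infinitely often to a compact subset of the domain of attraction of the principal eigenvector matrix converge to that matrix. The proof has two parts. First, one Taylor inequality shows that each column in turn can accumulate only at stationary points. Second, a stationary point in the domain of attraction must be the attracting point itself. No stability analysis and no theorem of *stochastic approximation theory* is used. We spell out the conditions on the data, such as independence, that the original proof leaves implicit, and show by an example that they cannot simply be dropped.

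## 1. INTRODUCTION

We consider the online solution of the generalized eigenvector problem $A\Phi=B\Phi\Lambda$, where the positive definite matrices $A$ and $B$ are known only through estimates $A_k$ and $B_k$. Chatterjee and Roychowdhury (1996, algorithm (10)) compute the $p$ principal generalized eigenvectors by the recursion

$$W_{k+1}=W_k+\eta_kH_k(W_k),\qquad H_k(W)=2A_kW-B_kW\,\mathrm{UT}[W^TA_kW]-A_kW\,\mathrm{UT}[W^TB_kW]. \tag{1}$$

Here $W_k$ is an $n\times p$ matrix, $\eta_k$ is a scalar gain, and $\mathrm{UT}[\cdot]$ takes the upper triangular part, diagonal included. Our subject is their Theorem 1, which derives convergence with probability one (w.p.1) from a recurrence condition on $\{W_k\}$.

### 1.1 CONVERGENCE AND THE ODE METHOD

The original analysis attaches an ordinary differential equation (ODE) to (1) and states five lemmas. These specialize a theorem of Ljung (1977), list the equilibria of the ODE, separate the stable ones from the unstable ones, assert asymptotic stability, and bound the iterates. A journal version is Chatterjee *et al.* (1997).

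The shortest earlier route that we know is to check asymptotic stability and then cite Ljung (1977) or Kushner and Clark (1978). Most of the work then lies in the cited theorem. Its proof needs either a converse Liapunov theorem on the domain of attraction, or a comparison of the iterates with trajectories of the ODE. The proof below needs neither, and it does not use stability.

The printed assumptions do not restrict the dependence among the samples, and on a literal reading the theorem is false (Section 4.1). The original argument relies on two further conditions. Ljung's theorem for bounded data assumes independent driving inputs, and Section 3 of Chatterjee and Roychowdhury (1996) requires one of $\{A_k\}$, $\{B_k\}$ to converge. We make these explicit in Assumption A4, and we also prove the theorem under a weaker averaging condition.

### 1.2 DEFLATION AND GRADIENT DESCENT

Several of our ingredients are known. Sanger (1989) analyzed a deflated learning rule one column at a time. Gao *et al.* (2021) did so with a separate energy function for each column, for a related deterministic iteration with constant gain. Their argument is the closest to ours in outline. Chapman *et al.* (2022) wrote the columns of the update in (1) as gradients, and identified the minimizers of the functions $f_j$ used below.

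Our Lemma 1 is a result of a classical type on noisy descent; see Ljung (1978), Benaïm (1996), Andrieu *et al.* (2005) and Fort *et al.* (2016). Our averaging condition is a form of the one of Kushner and Clark (1978), and checking it by an exponential inequality is standard (Benaïm, 1999).

Our contributions are: (1) a short direct proof of the descent lemma, in which a single inequality gives boundedness, convergence of the objective and vanishing of the gradient; and (2) the observation that, because of this lemma, the domain of attraction is needed only to identify the limit. Beyond calculus and linear algebra, the convergence proof uses only the bounded differences inequality, the Borel–Cantelli lemma, and uniqueness of solutions of a polynomial ODE.

## 2. THE ALGORITHM AND ITS DATA

Let $A$ and $B$ be real symmetric positive definite $n\times n$ matrices, with generalized eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Choose $\Phi=[\phi_1\dots\phi_n]$ with $A\phi_i=\lambda_iB\phi_i$ and $\Phi^TB\Phi=I$. For $p\le n$ and signs $d_i=\pm1$, write $\Phi D=[d_1\phi_1\dots d_p\phi_p]$.

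Let $H$ be the map $H_k$ with $A,B$ in place of $A_k,B_k$. The *domain of attraction* of $\Phi D$ is the set of initial values for which the solution of

$$\frac{d}{dt}W(t)=H(W(t)) \tag{2}$$

tends to $\Phi D$.

### 2.1 THE COLUMNS AS GRADIENTS

The $j^{th}$ column of $H(W)$ involves only the first $j$ columns of $W$. It equals

$$h^{(j)}(\mathbf w_1,\dots,\mathbf w_j)=2A\mathbf w_j-\sum_{i\le j}\Big(B\mathbf w_i(\mathbf w_i^TA\mathbf w_j)+A\mathbf w_i(\mathbf w_i^TB\mathbf w_j)\Big).$$

We write $h_k^{(j)}$ for the same column of $H_k$. Define

$$f_j(\mathbf w)=\tfrac12(\mathbf w^TA\mathbf w)(\mathbf w^TB\mathbf w)-\mathbf w^TA\mathbf w+\sum_{i<j}(\phi_i^TA\mathbf w)(\phi_i^TB\mathbf w).$$

Differentiation gives, for any signs,

$$h^{(j)}(d_1\phi_1,\dots,d_{j-1}\phi_{j-1},\mathbf w)=-\nabla f_j(\mathbf w). \tag{3}$$

### 2.2 THE DATA

The matrices $A_k$ and $B_k$ are formed from random samples $\mathbf x_k$ and $\mathbf y_k$. The two choices considered by Chatterjee and Roychowdhury are the *instantaneous values* $\mathbf x_k\mathbf x_k^T$, $\mathbf y_k\mathbf y_k^T$, and the *running estimates*

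$$A_k=A_{k-1}+\gamma_k(\mathbf x_k\mathbf x_k^T-A_{k-1}),\qquad B_k=B_{k-1}+\gamma_k(\mathbf y_k\mathbf y_k^T-B_{k-1}). \tag{4}$$

Let $\{Z_k\}$ be a random sequence that is bounded by a constant. We say that it has *fading memory* if each $Z_k$ is a function of independent inputs $\xi_0,\dots,\xi_k$, and altering $\xi_l$ alone changes $Z_k$ by at most $\beta_{k-l}$, where $\sum_s\beta_s<\infty$. Bounded independent sequences have fading memory. So do the outputs of a stable linear filter driven by bounded independent inputs, which is Ljung's model.

## 3. CONVERGENCE PROOF FOR ALGORITHM (1)

The proof takes four steps: (1) a deterministic lemma on gradient descent; (2) finding the critical points of $f_j$; (3) showing that the noise in $H_k$ averages out; and (4) an induction over the columns. We use the following assumptions.

**Assumption (A1).** The samples are bounded by a constant, and $E[\mathbf x_k\mathbf x_k^T]\to A$ and $E[\mathbf y_k\mathbf y_k^T]\to B$, with $A$ and $B$ positive definite.

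**Assumption (A2).** The gains are positive numbers with $\eta_k\downarrow0$, $\sum_k\eta_k=\infty$, and $\sum_k\eta_k^r<\infty$ for some $r>1$.

**Assumption (A3).** The eigenvalues $\lambda_1,\dots,\lambda_p$ are simple.

**Assumption (A4).** One of the following holds.

(a) The sequence $\{(\mathbf x_k,\mathbf y_k)\}$ has fading memory. One of $\{A_k\}$, $\{B_k\}$ is a running estimate, and the other is a running estimate or instantaneous. The gains $\gamma_k$ satisfy A2.

(b) The sequence $\{(A_k,B_k)\}$ has fading memory, and $E[H_k(W)]\to H(W)$ for every $W$.

Assumptions A1–A3 are the original ones, except that we omit the condition $\limsup(\eta_k^{-1}-\eta_{k-1}^{-1})<\infty$. Case (a) of A4 is the scheme of Chatterjee and Roychowdhury. Case (b) is the setting in which Ljung's theorem applies to (1) directly.

For a rational $\tau>0$, let $k'$ be the least index with $\eta_k+\dots+\eta_{k'-1}\ge\tau$. For all large $k$,

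$$\tau\le\sum_{i=k}^{k'-1}\eta_i\le\tau+\eta_k\le2\tau. \tag{5}$$

A sequence $\{Z_k\}$ in a finite-dimensional space *averages to* $Z$ if it is bounded and

$$\lim_{k\to\infty}\sum_{i=k}^{k'-1}\eta_i(Z_i-Z)=0\quad\text{for every rational }\tau>0.$$

A convergent sequence averages to its limit, and averaging respects sums and fixed linear maps. We apply this notion to polynomial maps of degree at most three by identifying them with their coefficient vectors.

**Lemma 1.** *Let A2 hold. Let $f$ be a real polynomial with finitely many critical values, such that $f(\mathbf w)\to\infty$ as $\|\mathbf w\|\to\infty$. Let $\mathbf w_{k+1}=\mathbf w_k-\eta_kg_k(\mathbf w_k)$, where the $g_k$ are polynomial maps of degree at most three that average to $\nabla f$. If $\{\mathbf w_k\}$ has a limit point, then it is bounded, $f(\mathbf w_k)$ converges, and $\nabla f(\mathbf w_k)\to0$.*

**Proof.** The number $L=\liminf f(\mathbf w_k)$ is finite. Take any $c>L$ that is not a critical value. The set $K=\{f\le c\}$ is compact, it contains $\mathbf w_k$ infinitely often, and

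$$\delta=\min_K\big(c-f+\|\nabla f\|^2\big)>0.$$

Fix a ball containing all points within distance one of $K$. Let $M\ge1$ bound the norms and the Lipschitz constants of $\nabla f$ and of all $g_k$ on this ball. Take any rational $\tau>0$ with $2M\tau\le1$ and $7M^3\tau\le\delta$.

Suppose that $\mathbf w_k\in K$, where $k$ is large in terms of $c$ and $\tau$. By (5) and induction on $i$,

$$\|\mathbf w_i-\mathbf w_k\|\le2M\tau\qquad(k\le i\le k'). \tag{6}$$

In the sum $\mathbf w_k-\mathbf w_{k'}=\sum_{i=k}^{k'-1}\eta_ig_i(\mathbf w_i)$, replacing each $\mathbf w_i$ by $\mathbf w_k$ therefore causes an error of at most $4M^2\tau^2$. By averaging and (5), the new sum is $\tau\nabla f(\mathbf w_k)+o(1)$, uniformly for $\mathbf w_k\in K$. Hence $\|\mathbf w_{k'}-\mathbf w_k+\tau\nabla f(\mathbf w_k)\|\le5M^2\tau^2$. Taylor's formula, whose remainder is at most $\frac M2(2M\tau)^2$, gives

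$$f(\mathbf w_{k'})\le f(\mathbf w_k)-\tau\|\nabla f(\mathbf w_k)\|^2+7M^3\tau^2. \tag{7}$$

Since $\tau\le1$ and $c-f(\mathbf w_k)\ge0$, it follows that

$$c-f(\mathbf w_{k'})\ge\tau\delta-7M^3\tau^2\ge0.$$

Thus $\mathbf w_{k'}\in K$, and the argument can be repeated from $k'$. By (6), all later iterates lie within $2M\tau$ of $K$. So the sequence is bounded, and $\limsup f(\mathbf w_k)\le c+2M^2\tau$. Letting $\tau\downarrow0$ and then $c\downarrow L$ shows that $f(\mathbf w_k)\to L$.

Now fix $c$ again. We have $\mathbf w_k\in K$ for all large $k$, so (7) gives $\limsup\|\nabla f(\mathbf w_k)\|^2\le7M^3\tau$. Let $\tau\downarrow0$. ∎

**Lemma 2.** *Let A3 hold and let $j\le p$. Then $f_j(\mathbf w)\to\infty$ as $\|\mathbf w\|\to\infty$, and $f_j$ has finitely many critical values. Its critical points with value $-\lambda_j/2$ are exactly $\pm\phi_j$.*

**Proof.** Put $\mathbf w=\Phi\mathbf u$, $a=\sum_i\lambda_iu_i^2$ and $b=\sum_iu_i^2$. Then $f_j=\frac12ab-a+\sum_{i<j}\lambda_iu_i^2$, which tends to infinity with $\|\mathbf u\|$, and

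$$\frac{\partial f_j}{\partial u_i}=\begin{cases}(a+b\lambda_i)\,u_i,&i<j,\\ \big(a+(b-2)\lambda_i\big)\,u_i,&i\ge j.\end{cases} \tag{8}$$

Let $\mathbf u\ne0$ be a critical point. The first line gives $u_i=0$ for $i<j$. Multiplying the second line by $u_i$ and summing gives $2a(b-1)=0$, so $b=1$. Then $(a-\lambda_i)u_i=0$ for every $i$. Hence $a$ is one of the eigenvalues, and $f_j=-a/2$. If $a=\lambda_j$, then A3 forces $\mathbf w=\pm\phi_j$. Conversely, (8) vanishes at $\pm\phi_j$, where $a=\lambda_j$. ∎

The next lemma contains all the probability in the proof. It uses the bounded differences inequality (McDiarmid, 1989): if $Y$ is a real function of finitely many independent variables, and altering the $l^{th}$ variable alone changes $Y$ by at most $c_l$, then $P(|Y-EY|\ge\varepsilon)\le2\exp(-2\varepsilon^2/\sum_lc_l^2)$.

**Lemma 3.** *Let A1, A2 and A4 hold. Then $\{H_k\}$ averages to $H$ w.p.1.*

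**Proof.** We claim that any $\{Z_k\}$ with fading memory and $EZ_k\to Z$ averages to $Z$ w.p.1. We may take $Z_k$ real. Let $\beta=\sum_s\beta_s$, set $\beta_s=0$ for $s<0$, and let $Y_k=\sum_{i=k}^{k'-1}\eta_iZ_i$. Altering $\xi_l$ changes $Y_k$ by at most $c_l=\sum_{i=k}^{k'-1}\eta_i\beta_{i-l}$. For large $k$ we have $c_l\le\beta\eta_k$ and $\sum_lc_l\le2\tau\beta$. Hence

$$P(|Y_k-EY_k|\ge\varepsilon)\le2\exp\Big(-\frac{\varepsilon^2}{\tau\beta^2\eta_k}\Big)=O(\eta_k^r).$$

By the Borel–Cantelli lemma, w.p.1 $Y_k-EY_k\to0$ for all rational $\tau$. Since $\{EZ_k\}$ averages to $Z$, the claim follows.

In case (b), the coefficients of $H_k$ are polynomials in the bounded pair $(A_k,B_k)$. They therefore have fading memory, and the claim applies to them.

In case (a), the claim shows that $\{\mathbf x_k\mathbf x_k^T\}$ averages to $A$, both for the gains $\eta_k$ and for the gains $\gamma_k$. A running estimate $A_k$ is bounded, since (4) is a convex combination once $\gamma_k\le1$. Lemma 1, with gains $\gamma_k$, $g_k(X)=X-\mathbf x_k\mathbf x_k^T$ and $f(X)=\frac12\|X-A\|_F^2$, shows that it converges to $A$. The same holds for $B$.

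Thus $\{A_k\}$ and $\{B_k\}$ average to $A$ and $B$, and one of them converges. Replacing that one by its limit changes the coefficients of $H_k$ by $o(1)$, and leaves a fixed affine function of the other. So $\{H_k\}$ averages to $H$. ∎

**Theorem 1.** *Let A1–A4 hold. Suppose that, w.p.1, some compact subset of the domain of attraction of a point $\Phi D$ contains $W_k$ for infinitely many $k$. Then w.p.1*

$$\lim_{k\to\infty}W_k=\Phi D.$$

*The same is true if A4 is replaced by the weaker condition that $\{H_k\}$ averages to $H$ w.p.1.*

**Proof.** By Lemma 3 and compactness, on almost every sample path $\{H_k\}$ averages to $H$ and $\{W_k\}$ has a limit point $V=[\mathbf v_1\dots\mathbf v_p]$ in the domain of attraction of $\Phi D$. Fix such a path. We show by induction on $j$ that the $j^{th}$ column $\mathbf w_k^{(j)}$ of $W_k$ tends to $d_j\phi_j$.

Assume this for all $i<j$, so that $\mathbf v_i=d_i\phi_i$ for these $i$. The $j^{th}$ column of (1) reads

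$$\mathbf w_{k+1}^{(j)}=\mathbf w_k^{(j)}-\eta_kg_k(\mathbf w_k^{(j)}),\qquad g_k(\mathbf w)=-h_k^{(j)}(\mathbf w_k^{(1)},\dots,\mathbf w_k^{(j-1)},\mathbf w).$$

Since $\{H_k\}$ is bounded, replacing the earlier columns by their limits changes the coefficients of $g_k$ by $o(1)$. By (3), $\{g_k\}$ therefore averages to $\nabla f_j$. Lemmas 1 and 2 show that $\{\mathbf w_k^{(j)}\}$ is bounded, and that all its limit points are critical points of $f_j$ with one common value.

In particular $\nabla f_j(\mathbf v_j)=0$. By Lemma 2, also $\nabla f_i(\mathbf v_i)=0$ for $i<j$. The first $j$ columns of (2) form a closed system, and by (3) the point $(\mathbf v_1,\dots,\mathbf v_j)$ is an equilibrium of it. So these columns stay constant along the solution of (2) that starts at $V$. That solution tends to $\Phi D$, and hence $\mathbf v_j=d_j\phi_j$.

The common critical value is thus $-\lambda_j/2$. By Lemma 2, the only possible limit points of $\{\mathbf w_k^{(j)}\}$ are $\pm\phi_j$. The sequence is bounded and its steps tend to zero, so it cannot pass between neighborhoods of these two points infinitely often. It therefore converges, and its limit is $\mathbf v_j=d_j\phi_j$. ∎

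The argument is pathwise, so the compact set and the signs in $D$ may be random. The last sentence of the theorem covers, for example, all data with $A_k\to A$ and $B_k\to B$ w.p.1, whatever their dependence.

## 4. AN EXAMPLE AND A REMARK ON STABILITY

### 4.1 A CONDITION ON THE DEPENDENCE IS NEEDED

Take $n=p=1$, $x_k=1$, and $y_k=y$ for all $k\ge1$, where $y>0$ and $y^2$ equals $1/2$ or $3/2$ with equal probability. Let $\eta_k=1/(10k)$, $\gamma_k=1/k$ and $W_1=1$. Then A1–A3 hold in their original form with $A=B=1$. The ODE is $dW/dt=2W(1-W^2)$, and the domain of attraction of $1$ is $(0,\infty)$.

The running estimates are $A_k=1$ and $B_k=y^2$. So $z_k=yW_k$ satisfies

$$z_{k+1}-1=(z_k-1)\big(1-2\eta_kz_k(1+z_k)\big).$$

The last factor lies in $(0,1)$ whenever $0<z_k\le\sqrt{3/2}$. Hence $W_k$ moves strictly monotonically from $1$ toward $1/y$. It stays in the compact subset $[\sqrt{2/3},\sqrt2]$ of the domain of attraction, yet it does not converge to $1$.

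### 4.2 STABILITY OF THE LIMIT

The original statement describes the points $\Phi D$ as asymptotically stable. We did not use this fact, but under A3 it follows quickly from (8).

By Section 2.1, the Jacobian of $H$ at $\Phi D$ is block triangular, with diagonal blocks $-\nabla^2f_j(d_j\phi_j)$. Differentiating (8) shows that $\Phi^T\nabla^2f_j(d_j\phi_j)\Phi$ is diagonal. Its entries are $\lambda_j+\lambda_i$ for $i<j$, $4\lambda_j$ for $i=j$, and $\lambda_j-\lambda_i$ for $i>j$, and all of them are positive. So each diagonal block is negative definite, and every eigenvalue of the Jacobian is negative. By Liapunov's linearization theorem, $\Phi D$ is asymptotically stable.

## References

C. Andrieu, E. Moulines and P. Priouret (2005), "Stability of Stochastic Approximation under Verifiable Conditions", *SIAM Journal on Control and Optimization*, Vol. 44, No. 1, pp. 283-312.

M. Benaïm (1996), "A Dynamical System Approach to Stochastic Approximations", *SIAM Journal on Control and Optimization*, Vol. 34, No. 2, pp. 437-472.

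M. Benaïm (1999), "Dynamics of Stochastic Approximation Algorithms", *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics, Vol. 1709, pp. 1-68.

J. Chapman, A. Lawry Aguila and L. Wells (2022), "A Generalized EigenGame with Extensions to Deep Multiview Representation Learning", arXiv:2211.11323.

C. Chatterjee and V. P. Roychowdhury (1996), "Self-Organizing and Adaptive Algorithms for Generalized Eigen-Decomposition", *Advances in Neural Information Processing Systems 9*, pp. 396-402.

C. Chatterjee, V. P. Roychowdhury, J. Ramos and M. D. Zoltowski (1997), "Self-Organizing Algorithms for Generalized Eigen-Decomposition", *IEEE Transactions on Neural Networks*, Vol. 8, No. 6, pp. 1518-1530.

G. Fort, E. Moulines, A. Schreck and M. Vihola (2016), "Convergence of Markovian Stochastic Approximation with Discontinuous Dynamics", *SIAM Journal on Control and Optimization*, Vol. 54, No. 2; arXiv:1403.6803.

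W. Gao, Y. Li and B. Lu (2021), "Global Convergence of Triangularized Orthogonalization-Free Method", arXiv:2110.06212.

H. J. Kushner and D. S. Clark (1978), *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, New York: Springer.

L. Ljung (1977), "Analysis of Recursive Stochastic Algorithms", *IEEE Transactions on Automatic Control*, Vol. AC-22, No. 4, pp. 551-575.

L. Ljung (1978), "Strong Convergence of a Stochastic Approximation Algorithm", *Annals of Statistics*, Vol. 6, No. 3, pp. 680-696.

C. McDiarmid (1989), "On the Method of Bounded Differences", *Surveys in Combinatorics, 1989*, Cambridge University Press, pp. 148-188.

T. D. Sanger (1989), "Optimal Unsupervised Learning in a Single-Layer Linear Feedforward Neural Network", *Neural Networks*, Vol. 2, No. 6, pp. 459-473.
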